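# Two Normal Forms for Background Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who knows the target of a learning or search problem, but not the instance, may send the learner a short "theory" about it. We characterize, to first order, how long the theory must be to make the problem tractable. The characterization holds for every problem over a finite alphabet that is closed under adding irrelevant variables. A deterministic teacher can do no better than to give each variable a list of candidate values. A randomized teacher can do no better than to give each variable an independent noisy prediction. Each statement yields an entropy formula for the optimal length. Unless NP ⊆ P/poly, it follows that $k$-colouring needs exactly $\log_2(k/2)$ bits per vertex and that satisfiability needs a full bit per variable. Under this hypothesis we prove a conjecture of Natarajan on advice for satisfiability, and answer his question on a learning hierarchy.

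## 1. Introduction

How much must a learner be told before an intractable problem becomes easy? [Natarajan 1987] showed that background information does not enlarge the class of families learnable from polynomially many examples, but can reduce the computation needed. He asked whether polynomial-time learnability has an infinite hierarchy in the length of the theory. He also conjectured that advice about a satisfying assignment cannot be a constant fraction shorter than the assignment. His partial results try every possible theory, and so need assumptions beyond polynomial hardness.

A theory may be any function of the target. It could list parities of the variables, give global statistics, or name a nearby codeword. We show that in the worst case such relational knowledge is worth no more than knowledge about single variables. Every deterministic theory can be replaced by lists of candidate values, and every randomized theory by independent noisy predictions. The replacement costs arbitrarily few extra bits per variable. These two normal forms are our main result (Theorem 1), and they need no complexity assumption.

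We then compute optimal lengths, assuming NP ⊄ P/poly. We obtain the exact constant for graph colouring and a computable formula for every constraint language that contains the unary relations. We also prove the conjecture and the hierarchy. Two qualifications apply to the conjecture. We read it as requiring that advice about any satisfying assignment should work, as advice about any target must in learning. Also, it was stated under P ≠ NP, whereas we need NP ⊄ P/poly, or NP ≠ RP if the teacher is efficient.

The closest lower bounds concern advice that may depend on the instance. [Drucker 2013] excludes $L^{\gamma}$ bits, $\gamma<1$, for formulas of length $L$, unless NP ⊆ coNP/poly. [Paturi and Pudlák 2010] exclude $(1-\varepsilon)n$ bits for circuits with $n$ inputs, unless circuit satisfiability has subexponential circuits. Our teacher is weaker, and this makes exact constants attainable. Advice that depends only on the solution has returned in the study of algorithms with predictions [Cohen-Addad et al. 2024, Ghoshal et al. 2025, Attias et al. 2025]. Those papers assume independent noise on each variable. Our second normal form shows that, if the noise law may be chosen, this assumption loses nothing.

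The deterministic case rests on a new shattering theorem (Theorem 2). Embedding a hard instance in shattered coordinates is an idea used by [Papadimitriou et al. 2008] and [Daniely et al. 2015]. The lemma of [Sauer 1972] and its multivalued forms [Karpovsky and Milman 1978, Daniely et al. 2015, Gao et al. 2023] would suffice for Boolean problems and for colouring. In general, however, two kinds of list may be easy separately and hard together. We therefore shatter a whole family of lists at once, at a threshold given by the entropy of [Körner 1973]. The proof counts shattered sets as a potential, as in [Alon et al. 2021]. The randomized case uses the conditioning argument of [Montanari 2008] and [Raghavendra and Tan 2012]. The upper bounds are standard source coding [Csiszár and Körner 2011, Bennett et al. 2002].

## 2. Preliminaries

Let $D$ be an alphabet of size $q\ge2$. Logarithms are to base 2, and $h$ is the binary entropy function.

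An *instance* of a problem $\Pi$ is a string $x$ with a number $n$ of variables, a set $Sol(x)\subseteq D^n$ of *targets*, and a set of acceptable *answers*. We assume that an answer can be computed in polynomial time from $x$ and any target. We call $\Pi$ *hereditary* if, for each instance $x$ on $m$ variables and each injection $\pi:[m]\to[n]$, there is an instance $x^\pi$ on $n$ variables such that

(a) $x^\pi$ is computable in time polynomial in $n+|x|$;

(b) if $y\circ\pi=(y_{\pi(1)},\dots,y_{\pi(m)})$ is in $Sol(x)$, then $y\in Sol(x^\pi)$;

(c) an answer for $x^\pi$ can be converted in polynomial time into an answer for $x$.

Satisfiability, colouring and all constraint satisfaction problems are hereditary, as are their approximation and promise versions. So is finding a hypothesis consistent with a sample, when each input coordinate carries one parameter from $D$ and some input value makes that parameter irrelevant.

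A *deterministic teacher* of length $g(n)$ is a sequence of arbitrary maps $e:D^n\to\{0,1\}^{g(n)}$. The *theory* of a target $y$ is $e(y)$. A *randomized teacher* first draws a string $R$ of polynomial length, independently of $y$. It then draws a theory $T\in\{0,1\}^{g(n)}$ from a distribution that depends on $y$ and $R$. Neither teacher sees the instance.

A *solver* is a family of randomized circuits of size polynomial in $n+|x|$. It receives $x$, the theory, and $R$ if there is one. Its *error* $\lambda(n)$ is the supremum, over instances $x$ on $n$ variables and $y\in Sol(x)$, of the probability that it fails to output an answer. Unless stated otherwise, to *solve* $\Pi$ means to have $\lambda(n)\to0$.

The *deterministic rate* $\rho_{\rm det}(\Pi)$ is the infimum of those $\rho$ for which $\Pi$ can be solved with a deterministic teacher of length $\lfloor\rho n\rfloor$. The *randomized rate* $\rho_{\rm rand}(\Pi)$ is defined likewise.

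A *channel* $W$ from $D$ to a finite set $Z$ turns the input $a$ into the output $z$ with probability $W(z|a)$. For a distribution $p$ on $D$, we write $p\times W$ for the joint law and $I(p,W)$ for its mutual information. The *type* of a word is the empirical distribution of its letters. A pair of words has a *joint type* $\tau$, with mutual information $I(\tau)$. A distribution is *positive* if it has full support.

**Lemma 1:** For each $0<t<1$ there is a finite set $\mathcal P$ of positive distributions with the following property. For every distribution $p'$ there is $p\in\mathcal P$ such that $I(p',W)\le I(p,W)+t\log q$ for all $W$.

**Proof:** As $p$ ranges over positive distributions, the open sets $\{p':(1-t)p'(a)<p(a)\text{ for all }a\}$ cover the simplex. Take a finite subcover. Each $p'$ then has some $p=(1-t)p'+tp''$ in $\mathcal P$, with $p''$ a distribution. Concavity gives $I(p,W)\ge(1-t)I(p',W)$, and $I(p',W)\le\log q$. •

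## 3. Lists and Noise

We now describe the two simple kinds of theory.

A *cover* is a family $\mathcal L$ of nonempty subsets of $D$, called *lists*, whose union is $D$. Its entropy $H(\mathcal L,p)$ is the minimum of $I(p,W)$ over channels from $D$ to $\mathcal L$ whose output always contains the input.

A *list scheme* is a sequence of covers $\mathcal L=(\mathcal L_n)$. It *suffices* for $\Pi$ if $\Pi$ can be solved when, in place of a theory, the solver receives any lists $L_1,\dots,L_n\in\mathcal L_n$ whose product contains a target. The answer need not respect the lists.

A *noise scheme* is a sequence of channels $W=(W_n)$ from $D$ to one finite alphabet. It *suffices* for $\Pi$ if $\Pi$ can be solved when the solver receives the result of passing each coordinate of the target independently through $W_n$.

For schemes, put $H(\mathcal L,p)=\limsup_n H(\mathcal L_n,p)$ and $I(p,W)=\limsup_n I(p,W_n)$.

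**Theorem 1:** For every hereditary problem $\Pi$,

$$\text{(a)}\quad \rho_{\rm det}(\Pi)=\sup_p\ \inf_{\mathcal L}\ H(\mathcal L,p),\qquad\qquad \text{(b)}\quad \rho_{\rm rand}(\Pi)=\sup_p\ \inf_{W}\ I(p,W).$$

Here $p$ ranges over positive distributions on $D$, and the infima are over the list schemes and noise schemes that suffice for $\Pi$.

This section proves the upper bounds. Sections 4 and 5 prove the lower bounds.

**Lemma 2:** Fix $D$, $Z$ and $\varepsilon>0$. There is a polynomial-time decoder with the following property for large $n$. If $(y,v)\in D^n\times Z^n$ has joint type $\tau$, then some self-delimiting message of length at most $n(I(\tau)+\varepsilon)$ decodes to a word $v'$ such that $(y,v')$ also has joint type $\tau$.

**Proof:** We use the type covering lemma. For each joint type $\sigma$ of words of length $b$, there is a codebook of $2^{bI(\sigma)+O(\log b)}$ words of $Z^b$ such that every word of $D^b$ with the right type has joint type $\sigma$ with some codeword. Indeed, a random word of the right type serves a given word with probability at least $(b+1)^{-q|Z|}2^{-bI(\sigma)}$, so a random codebook works.

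Write $\tau=p'\times W$, and let $n_{az}$ count the positions with $(y_i,v_i)=(a,z)$. For each $a$, rearrange $v$ on the positions where $y_i=a$ as follows. Give the $j$-th copy of $z$ the time $j/n_{az}$, and sort by time. This preserves $\tau$. For any run of consecutive entries there is now a $\theta$ such that each $z$ occurs $\theta n_{az}\pm2$ times in the run.

Cut $[n]$ into blocks of a large constant length $b$. If $y$ has type $p_j$ on block $j$, the joint type $\sigma_j$ on that block is within $O(1/b)$ of $p_j\times W$. Send $\sigma_j$ and the index of a suitable codeword. Send an incomplete last block verbatim. Mutual information is uniformly continuous, so for large $b$ and $n$ the total length is at most $\sum_j bI(p_j,W)+\varepsilon n$. By concavity this is at most $n(I(\tau)+\varepsilon)$. The codebooks have constant size. •

**Proof of Theorem 1 (upper bounds):** Let $\rho$ be the right side of (b), and take $\mathcal P$ from Lemma 1 with $t=\varepsilon$. For each $p\in\mathcal P$, fix a sufficient scheme with $I(p,W_n)\le\rho+\varepsilon$ for large $n$.

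Given $y$ of type $p'$, the teacher names the corresponding $p\in\mathcal P$. It passes $y$ through $W_n$ and obtains a word $v$. By Chebyshev's inequality, with probability $1-o(1)$ the joint type $\tau$ is within $o(1)$ of $p'\times W_n$, uniformly in $y$. In that case

$$I(\tau)\le\rho+2\varepsilon+\varepsilon\log q.\tag{1}$$

If (1) fails, the teacher gives up. Otherwise it reads $R$ as a uniform permutation of $[n]$, permutes $y$, and sends a message from Lemma 2 that depends only on the permuted word and $\tau$. The solver decodes and undoes the permutation.

Given $\tau$, the law of the resulting word is invariant under the permutations that fix $y$. It is therefore uniform on the words having joint type $\tau$ with $y$. The same is true of $v$. So the solver holds a correctly distributed noisy copy of $y$, except with probability $o(1)$. Letting $\varepsilon\to0$ gives $\rho_{\rm rand}\le\rho$.

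For (a), let $W_n$ attain $H(\mathcal L_n,p)$. The same estimate shows that some $v\in\mathcal L_n^n$ with $y_i\in v_i$ for all $i$ satisfies (1). The word $v'$ of Lemma 2 has the same joint type, so $y_i\in v'_i$ for all $i$. No randomness is needed. •

## 4. Deterministic Teachers

A *pattern* $\beta$ assigns nonempty subsets $\beta(i)\subseteq D$ to some of the coordinates $i\in[n]$. A set $C\subseteq D^n$ *shatters* $\beta$ if, for every choice of $a_i\in\beta(i)$ on those coordinates, some $y\in C$ agrees with all the $a_i$. The empty pattern is shattered by every nonempty set. A *fibre* of a map $e$ is a set $e^{-1}(t)$.

**Theorem 2:** Let $p$ be positive and $\varepsilon>0$. There is $\delta>0$ such that the following holds for all large $n$ and every map $e:D^n\to\{0,1\}^g$. There is a cover $\mathcal L$ with

$$H(\mathcal L,p)\le g/n+\varepsilon$$

such that some fibre of $e$ shatters a pattern that uses every list of $\mathcal L$ at least $\delta n$ times.

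**Proof:** We read a word from left to right while holding a pattern that is shattered on the unread coordinates. The pattern supplies a list for the next letter, and it seldom has to be changed.

Let $\delta$ be small, $n\ge1/\delta$, and $d=\lceil\delta n\rceil$. Call a pattern *admissible* if it uses each subset at most $d$ times. Let $\mathcal L(\beta)$ be the family of subsets that $\beta$ uses exactly $d$ times. There are at most $2^{\eta n}$ admissible patterns, where $\eta=2^q h(2\delta)$.

*Step 1: the lists.* Fix $y\in D^n$. For $0\le i\le n$ let

$$C_i=\{y':e(y')=e(y)\text{ and }y'_j=y_j\text{ for all }j\le i\}.$$

Let $S_i$ be the set of admissible patterns that use only coordinates greater than $i$ and are shattered by $C_i$. Then $S_0\supseteq S_1\supseteq\dots\supseteq S_n$ and $|S_n|=1$. For $\beta\in S_{i-1}$ put

$$L_i(\beta)=\{a\in D:\ \{y'\in C_{i-1}:y'_i=a\}\text{ shatters }\beta\}.$$

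If $\beta\in S_i$, then $y_i\in L_i(\beta)$. Call $\beta$ *good at $i$* if $\beta\in S_i$ and $L_i(\beta)\in\mathcal L(\beta)$.

Suppose $\beta\in S_i$ is not good at $i$. Extend $\beta$ by assigning $L_i(\beta)$ to coordinate $i$. The extension is admissible and is shattered by $C_{i-1}$, so it lies in $S_{i-1}\setminus S_i$. Distinct patterns have distinct extensions. Hence at most $2|S_{i-1}\setminus S_i|$ members of $S_{i-1}$ fail to be good at $i$.

Order all patterns at random, and let $\beta_i$ be the first member of $S_{i-1}$. Call $i$ *bad* if $\beta_i$ is not good at $i$. Since $\beta_i$ is uniform on $S_{i-1}$, the expected number of bad indices is at most

$$2\sum_{i=1}^n\Big(1-\frac{|S_i|}{|S_{i-1}|}\Big)\le2\ln|S_0|\le2\eta n.\tag{2}$$

If $i<n$ is not bad, then $\beta_{i+1}=\beta_i$.

*Step 2: the information in the lists.* Replace $y$ by a random word $Y$ with law $p^n$. Fix an order for which the bound (2) holds on average over $Y$. Put $\Lambda_i=\mathcal L(\beta_i)$ and $L_i=L_i(\beta_i)$. Both are functions of $e(Y)$ and $Y_1,\dots,Y_{i-1}$. As the letters of $Y$ are independent,

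$$\sum_i I(Y_i;\Lambda_i,L_i)\le\sum_i I\big(Y_i;e(Y)\mid Y_1,\dots,Y_{i-1}\big)=I(Y;e(Y))\le g.\tag{3}$$

The sequence $\Lambda_1,\dots,\Lambda_n$ changes at most $2\eta n$ times in expectation, and each term can be written in $2^q$ bits. Independence and the concavity of $h$ give

$$\sum_i I(Y_i;\Lambda_i)\le H(\Lambda_1,\dots,\Lambda_n)\le2^q+n\big(h(2\eta)+2\eta\,2^q\big).\tag{4}$$

*Step 3: choosing one family.* Let $J$ be uniform on $[n]$, and put $(A,\Lambda,L)=(Y_J,\Lambda_J,L_J)$. The letter $A$ has law $p$ and is independent of $J$. So (3) gives $I(A;L\mid\Lambda)\le g/n$, and (4) shows that $I(A;\Lambda)$ tends to 0 with $\delta$. By (2), the event $E=\{A\in L\in\Lambda\}$ has probability at least $1-2\eta$.

For each value $\mathcal L$ of $\Lambda$, put

$$\Delta(\mathcal L)=\|{\rm law}(A\mid\Lambda=\mathcal L)-p\|_1+\Pr[\text{not }E\mid\Lambda=\mathcal L].$$

By Pinsker's inequality the mean of $\Delta(\Lambda)$ is at most $\xi^2$, where $\xi$ depends only on $\delta$ and $q$ and tends to 0 with $\delta$. Thus $\Delta(\Lambda)\le\xi$ with probability at least $1-\xi$. Consequently some value $\mathcal L$ satisfies both

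$$\Delta(\mathcal L)\le\xi\qquad\text{and}\qquad I(A;L\mid\Lambda=\mathcal L)\le g/n+\xi\log q.$$

Take $\delta$ so small that $\xi<\min_a p(a)$. Given $\Lambda=\mathcal L$, every letter then occurs together with $E$ with positive probability. Hence $\mathcal L$ is a cover.

Let $W(\cdot|a)$ be the law of $L$ given $A=a$, $E$ and $\Lambda=\mathcal L$. Its output is a list of $\mathcal L$ that contains its input. The law $p\times W$ is within $2\xi$ in $\ell_1$ of the law of $(A,L)$ given $\Lambda=\mathcal L$. The alphabets are fixed, so uniform continuity gives $I(p,W)\le g/n+\varepsilon$ for small $\delta$. Finally, $\mathcal L=\mathcal L(\beta_i)$ for some $y$ and $i$, and the fibre containing $y$ shatters $\beta_i$. •

**Proof of Theorem 1(a) (lower bound):** Suppose $\Pi$ is solved with a teacher $e$ of length $\lfloor\rho n\rfloor$. Fix $p$ and $\varepsilon$. For large $m$, apply Theorem 2 with $n=\lceil m/\delta\rceil$. This gives a cover $\mathcal L_m$, a pattern $\beta$, and a theory $t$ whose fibre shatters $\beta$.

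Suppose we are given an instance $x$ on $m$ variables and lists $L_1,\dots,L_m\in\mathcal L_m$ whose product contains a target $w$. Choose an injection $\pi$ with $\beta(\pi(j))=L_j$ for all $j$. By shattering, some $y$ has $e(y)=t$ and $y\circ\pi=w$. This $y$ is a target of $x^\pi$. So the solver, run on $x^\pi$ and the fixed string $t$, gives an answer except with probability $\lambda(n)$.

With $\beta$ and $t$ built into the circuit, this shows that $(\mathcal L_m)$ suffices. Its entropy at $p$ is at most $\rho+\varepsilon$. •

## 5. Randomized Teachers

The preceding argument fails for a randomized teacher. The solver's guarantee covers only instances chosen independently of the teacher's coins, while the shattered coordinates depend on those coins. We shall instead place each variable on a random coordinate at which a random target has the right value. We then show that this placement can be imitated from independent noisy predictions.

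We say that a channel $W$ *simulates* $V$ if $V$ is obtained by passing the output of $W$ through a further channel.

**Lemma 3:** For positive $p$ and $\varepsilon>0$ there are a finite alphabet $Z$ and an integer $K$ with the following property. Suppose a hereditary problem has a randomized teacher of length $\lfloor\rho n\rfloor$ and a solver of error $\lambda(n)$, which need not tend to 0. Then for every large $m$ there are

(a) an integer $N\ge m$,

(b) at most $K$ channels $W_k$ from $D$ to $Z$, each with $I(p,W_k)\le\rho+\varepsilon$,

(c) weights $u_k\ge0$ of sum 1, and circuits $B_k$ of size polynomial in $m+|x|$,

such that for every instance $x$ on $m$ variables and every $w\in Sol(x)$,

$$\sum_k u_k\Pr[B_k\text{ fails on }x,\text{ given }w\text{ through }W_k]\le\lambda(N)+O(1/m).$$

**Proof:** Put $M=\lceil2m/\min_ap(a)\rceil$, $S=M^2m^2$, $N=Sm$ and $g=\lfloor\rho N\rfloor$. Draw $Y$ from $p^N$, and let $(R,T)$ be the teacher's output on $Y$. Draw $J_1,J_2,\dots$ independently and uniformly from $[N]$. Put $U_j=(J_j,Y_{J_j})$ and $\omega_s=(R,T,U_1,\dots,U_s)$.

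*Step 1: removing correlations.* The $U_j$ are exchangeable given $(R,T)$. So $H_s=H(U_{s+1}\mid\omega_s)$ is nonincreasing in $s$. It lies between $\log N$ and $\log N+\log q$.

Given $\omega_s$, consider the divergence of the joint law of $U_{s+1},\dots,U_{s+M}$ from the product of its marginals. Its mean is

$$\sum_{j=0}^{M-1}(H_s-H_{s+j})\le M(H_s-H_{s+M}).$$

Summed over $0\le s<S$, this is at most $M^2\log q$. Fix $s<S$ for which it is at most $(\log q)/m^2$. Write $\omega=\omega_s$, and let $\mu_i$ be the law of $Y_i$ given $\omega$.

Let $P$ be the law of $(\omega,U_{s+1},\dots,U_{s+M})$. Let $Q$ be the law in which $\omega$ is unchanged and the $M$ pairs are then independent, each equal to $(i,a)$ with probability $\mu_i(a)/N$. By Pinsker's inequality, $P$ and $Q$ are within $O(1/m)$ in total variation.

*Step 2: placing the instance.* Put $\bar\mu=\frac1N\sum_i\mu_i$. Define a channel from $D$ to $[N]$ by

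$$V_\omega(i|a)=\frac{\mu_i(a)}{N\bar\mu(a)},$$

with any convention when $\bar\mu(a)=0$. Consider the following experiment. Draw $\omega$, and then draw $\pi(j)$ from $V_\omega(\cdot|w_j)$ independently for $j\in[m]$. If $\pi$ is injective, run the solver on $(x^\pi,R,T)$. We claim that for all $x$ and $w\in Sol(x)$ this fails with probability at most $\lambda(N)+O(1/m)$.

To see this, define a map $\pi$ from the $M$ pairs. For $j=1,\dots,m$ in turn, take the first unused pair whose letter is $w_j$, and let $\pi(j)$ be its index. Let $F$ be the event that the $M$ indices are distinct, every letter occurs at least $m$ times, and the solver succeeds on $(x^\pi,R,T)$.

Under $P$, the first two conditions fail with probability at most $M^2/N+qe^{-m/4}$. When they hold, $Y\circ\pi=w$, so $Y\in Sol(x^\pi)$. Given $Y$ and all the indices, $\pi$ is fixed and $(R,T)$ still has the law of the teacher's output on $Y$. Hence $P(F)\ge1-\lambda(N)-O(1/m)$. The same bound follows for $Q(F)$.

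Under $Q$, condition on $\omega$ and on any sequence of letters in which each letter occurs at least $m$ times. The $\pi(j)$ are then independent with laws $V_\omega(\cdot|w_j)$. So the experiment succeeds with probability at least $Q(F)$, which proves the claim.

*Step 3: the information in the channel.* The tuple $(R,J_1,\dots,J_s)$ is independent of $Y$. Given this tuple, the rest of $\omega$ takes at most $2^gq^s$ values. Except with probability $1/m$, the value taken has conditional probability at least $1/(m2^gq^s)$.

In that case Bayes' rule bounds the law of $Y$ given $\omega$ pointwise by $m2^gq^s$ times $p^N$. Divergence from a product law is at least the sum of the divergences of the marginals. Therefore

$$I(\bar\mu,V_\omega)=H(\bar\mu)-\frac1N\sum_iH(\mu_i)\le\frac1N\sum_i{\rm KL}(\mu_i\|p)\le\frac{\log(m2^gq^s)}N\le\rho+O(1/m).\tag{5}$$

Also, $\bar\mu$ is the conditional mean of the type of $Y$, so the mean of $\|\bar\mu-p\|_1$ is at most $\sqrt{q/N}$. Call $\omega$ *typical* if (5) holds and $\|\bar\mu-p\|_1\le1/m$. This has probability $1-O(1/m)$.

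*Step 4: finitely many channels.* Fix a typical $\omega$. Let $G$ be the set of vectors in $[0,1]^D$ whose entries are multiples of a small constant $\gamma$. Round each $\mu_i$ down to $\nu_i\in G$, and let $Z$ be the disjoint union of $G$ and $D$.

Define a channel $W'$ as follows. On input $a$, it outputs $\nu\in G$ with probability

$$\frac{|\{i:\nu_i=\nu\}|\ \nu(a)}{N\bar\mu(a)},$$

and otherwise outputs $a$ itself. This channel simulates $V_\omega$. On output $\nu$, choose $i$ uniformly among those with $\nu_i=\nu$. On output $a$, choose $i$ with probability proportional to $\mu_i(a)-\nu_i(a)$.

Let $\phi(\nu)=\sum_a\nu(a)\log(\|\nu\|_1/\nu(a))$. This function is uniformly continuous on $[0,1]^D$, and $\phi(\mu_i)=H(\mu_i)$. An output in $D$ determines the input, so

$$I(\bar\mu,W')=H(\bar\mu)-\frac1N\sum_i\phi(\nu_i).$$

Choose $\gamma$ so that this exceeds $I(\bar\mu,V_\omega)$ by at most $\varepsilon/3$. This fixes $Z$.

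Next round each $W'(\nu|a)$ down to a multiple of a constant $\gamma'$, and move the excess to the output $a$. The resulting channel $W_\omega$ simulates $W'$, because the excess can be redistributed when $a$ is known. For small $\gamma'$ and large $m$, uniform continuity gives $I(p,W_\omega)\le\rho+\varepsilon$. The number of possible channels $W_\omega$ is at most a constant $K$.

*Step 5: the circuits.* Let the $W_k$ be the values of $W_\omega$, and let $u_k$ be their probabilities given that $\omega$ is typical. The procedure $B_k$ draws a typical $\omega$ conditioned on $W_\omega=W_k$. It converts its noisy copy of $w$ into $\pi$ by simulating $V_\omega$, and completes the experiment of Step 2. The required inequality follows from that step.

It remains to make $B_k$ small. By Hoeffding's inequality and a union bound, some $O(m^2(|x|+m))$ samples of $\omega$ reproduce its error within $1/m$, for all $x$ of a given length and all $w$. For each sample, store $R$, $T$ and the table of simulation probabilities. Polynomially many bits of precision change the error by at most $1/m$. The circuit picks a stored sample at random. •

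**Proof of Theorem 1(b) (lower bound):** Suppose $\lambda(n)\to0$, and fix $p$ and $\varepsilon$. For each large $m$, take the channel of greatest weight in Lemma 3. Its circuit has error at most $K(\lambda(N)+O(1/m))$, which tends to 0. These channels form a sufficient scheme with $I(p,W)\le\rho+\varepsilon$. •

## 6. Consequences

We use without comment the fact that randomized polynomial-size circuits for an NP-hard search problem imply NP ⊆ P/poly.

### 6.1 Exact Rates

Let $\Gamma$ be a finite set of relations on $D$ that includes every unary relation. For a cover $\mathcal L$, let ${\rm CSP}(\Gamma,\mathcal L)$ be the constraint problem over $\Gamma$ in which each variable is confined to some list of $\mathcal L$. This is equivalent to an ordinary constraint problem whose domain is the disjoint union of the lists. Every such problem is in P or is NP-complete [Bulatov 2017, Zhuk 2020], and the dividing criterion is decidable [Siggers 2010]. Call $\mathcal L$ *easy* in the first case.

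**Theorem 3:** (a) A hereditary problem either can be solved with no theory, or has $\rho_{\rm det}\ge\log\frac q{q-1}$. In particular, a Boolean problem has deterministic rate 0 or 1.

If NP ⊄ P/poly, then moreover:

(b) For $k\ge3$, graph $k$-colouring has $\rho_{\rm det}=\log(k/2)$.

(c) For $\Gamma$ as above, $\rho_{\rm det}({\rm CSP}(\Gamma))=\sup_p\min_{\mathcal L\text{ easy}}H(\mathcal L,p)$. This number can be computed from $\Gamma$ to any precision.

**Proof:** For uniform $p$, any cover satisfies

$$H(\mathcal L,p)\ge\log q-\log\max_{L\in\mathcal L}|L|.\tag{6}$$

(a) If $\rho_{\rm det}<\log\frac q{q-1}$, then Theorem 1 and (6) give a sufficient scheme with $D\in\mathcal L_n$ for all large $n$. Give every variable the list $D$.

(b) Colouring from lists of size two reduces to 2-SAT, so the cover by all pairs suffices. The channel that pairs a colour with a uniformly chosen second colour has information at most $\log\binom k2-\log(k-1)=\log(k/2)$, for every $p$.

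If the rate were smaller, (6) would give a sufficient scheme in which every large $\mathcal L_n$ has a list $L$ containing three colours. Given a graph, join all its vertices to a new clique of size $k-3$. Give the old vertices the list $L$. Give the clique vertices lists containing the other $k-3$ colours, one each. If the graph is 3-colourable, these lists contain a target. Any $k$-colouring returned uses at most three colours on the old vertices. Hence NP ⊆ P/poly.

(c) Easy covers suffice, since unary constraints reduce search to decision. This gives the upper bound.

Suppose that for some $p$ a sufficient scheme has smaller entropy than every easy cover. Then ${\rm CSP}(\Gamma,\mathcal L_n)$ is NP-complete for all large $n$. The solver finds solutions to its instances on $n$ variables, because the lists can be included as constraints. There are finitely many covers, so one polynomial bounds the reductions from SAT to all of these problems. For each input length, choose $n$ above this bound, reduce to ${\rm CSP}(\Gamma,\mathcal L_n)$, and pad to $n$ variables. This gives NP ⊆ P/poly.

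Finally, Lemma 1 reduces the supremum to a finite grid up to any desired error, and each $H(\mathcal L,p)$ is a finite convex minimization. •

Thus a 3-colouring takes about $1.585n$ bits to write down, and about $0.585n$ bits of theory are necessary and sufficient to make one findable. Part (a) also applies to approximation. By [Håstad 2001], satisfying a $7/8+\varepsilon$ fraction of a satisfiable 3-CNF has deterministic rate 1 unless NP ⊆ P/poly.

### 6.2 Advice for Satisfiability

In the *subset advice* model of [Ghoshal et al. 2025], each variable of the target is revealed independently with a fixed probability. Let $r(\Pi)$ be the infimum of the probabilities that suffice for $\Pi$.

**Theorem 4:** For every hereditary Boolean problem,

$$1-h\Big(\frac{1-r(\Pi)}2\Big)\le\rho_{\rm rand}(\Pi)\le r(\Pi).$$

More precisely, suppose a randomized teacher of length $\lfloor\rho n\rfloor$ achieves error at most $\lambda+o(1)$. Let $0<\kappa<1$ satisfy $h(\kappa/2)<1-\rho$. Then revealing each variable with probability $1-\kappa$ achieves error at most $\lambda+o(1)$.

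**Proof:** A channel that reveals a bit with probability $r$ carries at most $r$ bits. So Theorem 1 gives the upper bound.

For the last statement, apply Lemma 3 with $p$ uniform and $\varepsilon=1-\rho-h(\kappa/2)$. Let $W$ be one of its channels, and put $c(z)=\min(W(z|0),W(z|1))$. The best guess of the input errs with probability $\|c\|_1/2$. Fano's inequality gives $h(\|c\|_1/2)\ge1-I(p,W)\ge h(\kappa/2)$, so $\|c\|_1\ge\kappa$.

Hence subset advice simulates $W$. For a hidden bit, draw $z$ from $c/\|c\|_1$. For a revealed bit $a$, draw it from $\big(W(\cdot|a)-\kappa c/\|c\|_1\big)/(1-\kappa)$. Now choose $k$ with probability $u_k$, simulate $W_k$, and run $B_k$. Taking $\lambda=0$ gives the lower bound. •

In particular, a circuit lower bound against subset advice at any positive rate excludes *every* predictor of at most $cn$ bits that sees only the solution, for some $c>0$.

For deterministic teachers of Boolean problems, Sauer's lemma gives a finer bound.

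**Claim 1:** If a hereditary Boolean problem can be solved with a deterministic teacher of length at most $n-n^\varepsilon$, where $\varepsilon>0$, then it can be solved with no theory.

**Proof:** Some fibre has at least $2^{n^\varepsilon}$ elements. A subset of $\{0,1\}^n$ that shatters no $d+1$ coordinates has at most $(n+1)^d$ elements [Sauer 1972]. So this fibre shatters at least $n^\varepsilon/\log(n+1)$ coordinates. Given an instance on $m$ variables, take $n$ polynomial in $m$, place the instance on those coordinates, and use the theory of the fibre. •

We can now prove the conjecture.

**Theorem 5:** Let $0<\varepsilon<1$.

(a) Unless NP ⊆ P/poly, 3-SAT cannot be solved with a deterministic teacher of length at most $n-n^\varepsilon$.

(b) Unless NP ⊆ P/poly, no randomized teacher of length at most $(1-\varepsilon)n$ lets a solver satisfy CNF formulas with error bounded away from 1.

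(c) Unless NP = RP, no uniform polynomial-time teacher of length at most $n-n^\varepsilon$, even a randomized one, lets a uniform polynomial-time solver satisfy Boolean formulas with error at most $1/3$.

**Proof:** Part (a) follows from Claim 1.

(b) Otherwise Theorem 4 gives a solver that succeeds with constant probability when each variable is hidden with some constant probability $\kappa>0$. We mask the solution by parities, as in [Ishai et al. 2003]. Let $\psi$ be a satisfiable 3-CNF on $s$ variables. Replace each variable by the parity of a group of $\ell=\lceil(2/\kappa)\ln s\rceil$ new variables. Each clause becomes a CNF with at most $2^{3\ell}$ clauses, which is polynomial in $s$.

Fix a solution of $\psi$, and let the target be uniform among the assignments with those parities. With probability at least $1-1/s$, every group has a hidden variable. In that case the revealed bits are uniform and independent. So we may supply coin tosses as the revealed bits, and still satisfy $\psi$ with constant probability.

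(c) Given $\psi$ on $m$ variables, let $n=\lceil(m+10)^{1/\varepsilon}\rceil$, and let $g$ be the length of the theory. Choose an $m\times n$ matrix $B$ and vectors $b$ and $y$ uniformly over GF(2). Run the teacher on $y$ to obtain $(R,T)$. Run the solver on the formula $\varphi(z)=\psi(Bz+b)$, which has polynomial size.

Let $w$ satisfy $\psi$. If $b$ were $w+By$, then $y$ would satisfy $\varphi$, and the solver would succeed with probability at least $2/3$. By the leftover hash lemma with side information [Dodis et al. 2008], $(B,R,T,By)$ is within $\frac12 2^{-(n-g-m)/2}\le1/64$ of the same tuple with an independent uniform last entry. So the actual procedure satisfies $\psi$ with probability above $1/2$. •

### 6.3 The Learning Hierarchy

For rational $0<\alpha\le1$, put $m=\lfloor n^\alpha\rfloor$. Let $F^\alpha$ be the family whose functions on $\{0,1\}^n$ are

$$f_{w,t}(z)=1\iff\sum_{i\le m}w_iz_i\ge t,\qquad w\in\{0,1\}^m,\quad t\in\{0,\dots,m+1\}.$$

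As in Framework 2 of [Natarajan 1987], the learner receives a theory of the target and random examples, and must output a member of the family. Hardness without a theory is due to [Pitt and Valiant 1988].

**Theorem 6:** $F^\alpha$ is polynomial-time learnable with theories of length $m+O(\log n)$. Unless NP ⊆ P/poly, it is not polynomial-time learnable with theories of length $m-m^\varepsilon$, for any $\varepsilon>0$. Under that hypothesis, the lengths $g_i(n)=2n^{i/(i+1)}$ form an infinite strict hierarchy.

**Proof:** For the first statement, the teacher sends $(w,t)$.

For the second, consider the problem whose instances are samples on $m$ coordinates. Its targets are the $w$ with $f_{w,2}$ consistent, and its answers are all consistent pairs $(w,t)$. It is hereditary, since examples can be padded with zeros.

A learner solves this problem with the same theories, at a cost of one bit to make their lengths equal. Run it on the uniform distribution over the sample, with error below the weight of one example and failure probability at most $1/n$. This is legitimate because the theory does not depend on the distribution. By Claim 1, the problem can then be solved with no theory.

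But the problem is NP-hard. Identify an example with its set of ones. Label $\{a\}$ and $\{b\}$ negative and $\{a,b\}$ positive. This forces $w_a=w_b=1$ and $t=2$. For a triple $X$ of other coordinates, label $X$ negative and $X\cup\{a\}$ positive. This says that exactly one weight in $X$ is 1. We have expressed positive 1-in-3 satisfiability, which is NP-complete [Schaefer 1978].

The family with $\alpha=i/(i+1)$ separates $g_i$ from $g_{i-1}$. •

### 6.4 An Open Problem

The two rates can differ.

**Claim 2:** For 3-CNF formulas in which each variable occurs at most four times, $\rho_{\rm rand}\le0.99$. Unless NP ⊆ P/poly, $\rho_{\rm det}=1$.

**Proof:** The problem is NP-hard [Tovey 1984], so Theorem 3(a) gives the second statement. For the first, hide each variable with probability $0.01$. A variable shares clauses with at most 8 others. So the expected number of connected sets of $s$ hidden variables is at most $n(8e/100)^s$. With probability $1-o(1)$ all hidden components have size $O(\log n)$, and each can be solved exhaustively. Apply Theorem 4. •

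We do not know whether $\rho_{\rm rand}<1$ for 3-SAT with no bound on occurrences. By Theorem 4, this is equivalent to a concrete question. Is there a constant $\kappa>0$ such that 3-SAT can be solved whenever a random $1-\kappa$ fraction of an arbitrary satisfying assignment is revealed?

## 7. Conclusion

We have reduced arbitrary background information to two elementary forms: lists for deterministic teachers, and independent noise for randomized ones. The optimal length of a theory is thereby determined by which lists, or which channels, make the problem tractable. Where those are known, the optimal constant follows from NP ⊄ P/poly alone.

The results concern the worst case, and they depend on the freedom to place a hard instance on a small share of the variables. Relational knowledge may be worth more when the teacher knows something about the instances to come. It also remains open whether the hypothesis of Theorem 5 can be weakened to P ≠ NP.
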